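# Inference in Hybrid Networks with Rare Faults: Limits and a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

*Conditional Linear Gaussian (CLG)* networks describe continuous systems whose equations are switched by discrete events. Lerner and Parr proved that even approximate inference in these networks is NP-hard. They suggested that the rarity of faults should make diagnosis easier, and left open the problem of identifying the tractable subclasses. We address this problem for well-conditioned networks of bounded degree, with no restriction on treewidth. We first show that rarity alone is not enough. For adversarial evidence, inference is NP-hard at every fault rate. For evidence generated by the network itself, inference is cryptographically hard when faults of size $B$ occur at rate $B^{-c'}$, for some constant $c'>0$.

Our main result is a converse. Below a fault rate that is also an inverse power of $B$, and is independent of the size and topology of the network, the posterior given typical evidence can be sampled in polynomial time. The number of simultaneous faults may be linear in the size of the network, and faults may change means, gains and variances. The algorithm is a Gibbs sampler over the discrete variables that receives the observations one at a time. We also obtain polynomial-time filtering and smoothing for a class of high-dimensional Switching Kalman Filters with failure and repair.

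## 1 Introduction

Many engineered systems combine continuous quantities, such as flows and pressures, with discrete events, such as leaks and sensor failures. The standard Bayesian network model for such systems is the *conditional linear Gaussian (CLG)* network [1], in which every assignment to the discrete variables selects a Gaussian over the continuous ones. The posterior is then a mixture with exponentially many components. Lerner and Parr [2] showed that it is NP-hard to approximate, even on polytrees. They argued that fault diagnosis should nevertheless be feasible because faults are rare, and they closed by asking which subclasses of CLGs are tractable.

The usual way to exploit rarity is to keep a short list of hypotheses, as in the enumeration algorithm of [2] and the search algorithm analyzed by Poole [3] for discrete networks. This works when the whole system contains only a few faults. But reliability is a property of a component. If each of $N$ components fails with a fixed probability $p$, there are about $pN$ faults at once, and in general no short list carries appreciable posterior mass. We ask whether a small *constant* fault rate suffices for efficient inference.

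The first part of the paper shows what any positive answer must assume. The evidence must be typical, meaning that it is drawn from the network. Moreover, if exponentially hard local one-way functions exist, the fault rate must be at most an inverse power of the fault size $B$.

The second part shows that conditions of this form suffice. Consider networks whose moral graph has degree at most $d$ and whose mixture components have covariance eigenvalues in $[1/\kappa,\kappa]$. We prove that if

$$p\le (2d\kappa B)^{-c\kappa^4\log d}$$

for an absolute constant $c$, then the joint posterior can be sampled to expected total variation error $\epsilon$ in time polynomial in $N/\epsilon$. The graph may be an expander, and any subset of the variables may be observed. To our knowledge, this is the first polynomial-time guarantee for CLG diagnosis that allows both an arbitrary bounded-degree topology and linearly many faults. Recent samplers for sparse linear regression, which is a two-layer CLG, rely instead on properties of random measurement matrices (e.g., [4]).

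Our analysis uses weak Poincaré inequalities [5] along a chain of warm starts, following El Alaoui, Eldan, Gheissari and Piana [6] and Huang, Mohanty, Rajaraman and Wu [7]. It compares two independent samples, an idea that goes back to Jerrum and Sinclair [8]. The closest work in this respect is that of Galanis and Štefankovič [9], who derive weak Poincaré inequalities for spin systems in which two equilibrium samples disagree only on small components. In a CLG, however, two samples disagree on every hidden continuous variable. Integrating those variables out creates interactions between distant faults, which on an expander need not be absolutely summable. We therefore condition the two samples on symmetric upper bounds, and remove the resulting defects one scale at a time, in the tradition of multiscale analysis of disordered systems [10].

Finally, we apply the result to dynamic systems whose components fail, stay faulty for a random time, and are repaired.

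## 2 Preliminaries

A CLG network has $N$ variables: discrete variables $A_v$ with finite domains, and continuous variables $X_v$. Discrete variables have only discrete parents. Given its parents, a continuous variable is Gaussian with a mean that is affine in its continuous parents. The coefficients and the variance of this conditional probability distribution (CPD) depend on the discrete parents. A *hypothesis* $a$ assigns a value to every discrete variable, and determines a distribution $Normal(m_a,\Sigma_a)$ over the continuous ones.

The *moral graph* $G$ joins two variables whenever they occur in the same CPD. Each discrete variable has a *nominal* value $0$, and its other values are *faults*. We discard values of prior probability zero.

For $d\ge2$ and $\kappa,B,g\ge1$, the class $\mathcal C(d,\kappa,B,g,p)$ consists of the networks that satisfy the following conditions.

- **(C1)** $G$ has maximum degree at most $d$.
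- **(C2)** For every $a$, the eigenvalues of $\Sigma_a$ lie in $[1/\kappa,\kappa]$, and $\|m_a\|_\infty\le B$.
- **(C3)** Changing the values of the parents of a discrete variable changes each of its conditional probabilities by a factor of at most $g$.
- **(C4)** For every set $S$ of discrete variables, $P(A_v\ne0\text{ for all }v\in S)\le p^{|S|}$.

When the continuous variables are measured from their nominal means, $B$ bounds the shift that faults can cause. Independent faults of probability at most $p$ satisfy (C3) and (C4) with $g=1$.

Evidence $y$ is an assignment to a fixed set $Y$ of variables. We say that an algorithm *samples with error $\epsilon$ for typical evidence* if its output distribution $\hat\mu_y$ satisfies

$$E_{y\sim P(Y)}\,\|\hat\mu_y-P(A\mid y)\|_{TV}\le\epsilon .$$

Only the evidence is random here. The network and the set $Y$ are arbitrary. Real numbers are handled to polynomially many bits, and we suppress the resulting exponentially small errors.

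A distribution on a box in Euclidean space has *Poincaré constant* $\Phi$ if $\mathrm{Var} f\le\Phi\,E|\nabla f|^2$ for all smooth $f$. We write $\mathrm{osc}\,W=\sup W-\inf W$, and use three standard facts.

**(F1)** If $\nabla^2U\succeq\alpha I$ on a box, the density proportional to $e^{-U}$ has Poincaré constant $1/\alpha$. The same Hessian bound holds for its marginals [11].

**(F2)** A product distribution has the largest Poincaré constant of its factors. Reweighting by $e^{-W}$ multiplies the constant by at most $e^{\mathrm{osc}\,W}$ [12]. Both rules also hold for the inequality

$$\mathrm{Var} f\le\Phi\sum_uE\,\mathrm{Var}(f\mid\text{all coordinates except }u),$$

which independent coordinates satisfy with $\Phi=1$ (the Efron–Stein inequality).

**(F3)** Suppose the density of $z$ given $z'$ is proportional to $e^{-U(z,z')-W(z)}$ on a compact box, with $U$ smooth and $W$ bounded. Differentiating with respect to $z'$ gives

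$$\nabla E[f\mid z']=E[\nabla f\mid z']-\mathrm{Cov}(f,\nabla U\mid z'),$$

$$-\nabla^2\log\int e^{-U-W}dz=E[\nabla^2U\mid z']-\mathrm{Cov}(\nabla U\mid z').$$

## 3 Hardness of CLGs with rare faults

We start with the simpler obstacle. Sufficiently extreme observations can override any prior, so a reduction in the style of [13] still applies.

**Theorem 1** *There is a constant $d$ such that, for every fixed $p>0$ and $\epsilon<0.5$, approximating the posterior of a binary variable with absolute error $\epsilon$, given arbitrary evidence, is NP-hard in $\mathcal C(d,1,1,1,p)$.*

**Proof:** We may assume that $p\le1/2$ is rational. Take a 3SAT formula with $n$ variables and $m$ clauses, in which each variable occurs a bounded number of times. Create an independent binary fault of probability $p$ for each variable, and further such faults $S_1,\dots,S_m$. Consider the constraints "$S_j=0$ or clause $j$ holds" and "$S_j=S_{j+1}$".

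For each constraint, add a Gaussian node of variance 1 whose mean is 1 if the constraint holds and 0 otherwise. Add one more node with distribution $Normal(S_1,1)$. Let $u=\lceil n+(n+m)\log(1/p)\rceil$. Observe the constraint nodes at $2u+1/2$ and the last node at $u+1/2$.

Up to a common factor, the likelihood of a hypothesis is $e^{uS_1}$ if it satisfies all the constraints, and at most $e^{-u}$ otherwise. Every hypothesis has prior probability at least $p^{n+m}$. Hence $P(S_1=1\mid y)\ge1-e^{-n}$ if the formula is satisfiable, and $P(S_1=1\mid y)\le e^{-n}$ if it is not. ∎

Hardness for typical evidence requires an average-case assumption. We use the existence of an *exponentially hard local one-way function* (see [14, 15]). By this we mean constants $\ell,\eta>0$ and an efficiently constructible family $f:\{0,1\}^n\to\{0,1\}^n$ with two properties. Each output bit reads at most $\ell$ inputs. Every randomized polynomial-time algorithm, given $f(b)$ for uniform $b$, finds a preimage with probability less than $2^{-\eta n}$ for all large $n$.

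**Theorem 2** *If such a function exists, there are constants $d$ and $c'>0$ such that, for every sufficiently large $B$, no polynomial-time algorithm samples with error $1/2$ for typical evidence in $\mathcal C(d,4,B,1,B^{-c'})$.*

**Proof:** We choose a small constant $\gamma\le1/4$, and then large constants $k$ and $\beta$. None of them depends on $B$. We write $2^{o_\gamma(n)}$ for $2^{\theta n}$, where $\theta$ depends only on $\gamma$ and tends to 0 with $\gamma$.

*The network.* Call an input *heavy* if it is read by more than $\ell/\gamma$ outputs, and *light* otherwise. There are at most $\gamma n$ heavy inputs. We draw their values uniformly and build them into the network.

Let $r=2^s$. Each light input $i$ receives $r$ independent binary faults, each of probability $1-2^{-1/r}\le1/r$. Let $N_i$ count how many occur, and put $b_i=1[N_i\ge1]$. Then $b$ is uniform, $P(N_i>k)\le1/(k+1)!$, and $E(1+N_i)^2\le5$. Say that $i$ *overflows* if $N_i>k$. By interpolation, for each output $j$ there is a polynomial $Q_j$ in the counts of its light inputs that equals $f_j(b)$ unless one of them overflows. It has degree at most $k$ in each count, and its coefficients are bounded in terms of $k$ and $\ell$.

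All continuous nodes have unit noise. A *multiplier* for $i$ consists of a binary tree that fans out to $r$ leaves, followed by a binary tree that fans in from $r$ leaves. All tree edges have gain $1/4$. Corresponding leaves are joined by an edge whose gain is $1/4$ when the corresponding fault of $i$ occurs, and 0 otherwise. The gadget multiplies the mean of its input by $4^{-(2s+1)}N_i$.

For each monomial of $Q_j$, use a new source node followed by a chain of at most $k\ell$ multipliers. Add the results with a binary tree of gains $1/4$, and connect its root to an observed node $Y_j$ with gain $\gamma$. Only the sources have nonzero intercepts. We choose these so that $E[Y_j\mid A]=\beta Q_j$, which requires magnitudes $O(r^{4k\ell})$.

The matrix of gains has absolute row and column sums at most $1/2$. Thus all covariance eigenvalues lie in $[4/9,4]$, and all means are $O(r^{4k\ell})$. The degree of the moral graph is bounded independently of $r$ and $n$. Taking $r$ as large as $B$ permits gives $1/r\le B^{-c'}$ with $c'=1/(5k\ell)$, for large $B$. Given $A$, the $Y_j$ are independent, with variances in $[1,1+4\gamma^2]$.

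*A sampler finds preimages.* Let $T$ consist of all light inputs of those outputs that read an overflowing input. Put $Z=\sum_{i\in T}(1+N_i)$. By Cauchy–Schwarz,

$$EZ\le n(\ell^2/\gamma)\sqrt{5/(k+1)!}.$$

Let $\mathcal G$ be the event that $Z\le\gamma n$ and that $f(b)$ differs from the string $(1[Y_j>\beta/2])_j$ in at most $\gamma n$ places. For large $k$ and $\beta$, Markov's inequality gives $P(\mathcal G)\ge0.8$.

Suppose a sampler with error $1/2$ exists. Let $b'$ be the string given by its output together with the heavy bits. Conditional on $Y$ and the heavy bits, let $u(x)$ be the probability that $\mathcal G$ holds and $f(b)=x$, and let $u'(x)$ be the probability that $f(b')=x$. Then $E\sum_x\min(u(x),u'(x))\ge0.8-0.5$. The function $u$ is supported on a Hamming ball of size $2^{o_\gamma(n)}$. By Cauchy–Schwarz and Jensen's inequality,

$$P(\mathcal G,\ f(b')=f(b))=E\sum_xu(x)u'(x)\ge0.09\cdot2^{-o_\gamma(n)}.$$

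*Simulating the evidence.* An inverter is given only $f(b)$. It guesses the heavy bits, the set $T$ and the counts $(N_i)_{i\in T}$, uniformly subject to $Z\le\gamma n$. The set and the counts are encoded by a multiset of at most $\gamma n$ inputs, so there are $2^{o_\gamma(n)}$ guesses.

A correct guess determines the mean of every $Y_j$. We evaluate $\beta Q_j$ if all light inputs of $j$ lie in $T$, and use $\beta f_j(b)$ otherwise. The inverter draws independent Gaussians with these means and variance $1+4\gamma^2$, and runs the sampler on them. For a correct guess, the true density of $Y$ given $A$ is at most $(1+4\gamma^2)^{n/2}$ times the simulated density. The inverter therefore succeeds with probability at least $0.09\cdot2^{-o_\gamma(n)}$. For small $\gamma$ this exceeds $2^{-\eta n}$, a contradiction. ∎

The reductions in [2] use means that are exponentially large relative to the noise. In Theorem 2 all parameters are bounded by constants. Large faults remain visible after passing through many noisy stages, so a single observation can combine many potential faults and cancel the benefit of their rarity.

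## 4 An Approximate Inference Algorithm

### 4.1 Domain Properties

From now on we assume typical evidence and a fault rate of at most

$$p_0(d,\kappa,B)=(2d\kappa B)^{-c\kappa^4\log d},$$

where $c$ is a sufficiently large absolute constant.

This does not force the evidence to be weak. One observation can have a likelihood ratio exponential in $B^2$, which for large $B$ is far greater than $1/p_0$. Nor does it make a short list of hypotheses adequate. Take $N/2$ independent faults of fixed probability, each with its own noisy sensor. By the law of large numbers, the most likely hypothesis typically has posterior probability $e^{-\Omega(N)}$.

The property that we exploit is different. If $y$ is drawn from the network and a full assignment is then drawn from $P(\cdot\mid y)$, that assignment has the *prior* distribution. (In statistical physics this is called the Nishimori identity.) Thus posterior samples have sparse faults, however complicated the posterior is.

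### 4.2 Gibbs sampling with incremental evidence

List the observations as $y_1,\dots,y_n$, with the discrete ones first, and let $\mu_k=P(A\mid y_1,\dots,y_k)$. A *Gibbs step* for $\mu_k$ picks one of the $N$ variables uniformly. If that variable is discrete and is not among the first $k$ observations, it is resampled from its conditional distribution under $\mu_k$, given the other discrete variables. The continuous variables are integrated out, so the step needs one Gaussian likelihood for each candidate value. This is the MCMC update considered in [2]. The algorithm is:

1. Draw a hypothesis from the prior.
2. For $k=1,\dots,n$: if observation $k$ is discrete, set that variable to $y_k$. In either case, perform $t$ Gibbs steps for $\mu_k$.
3. Return the current hypothesis.

**Theorem 3** *For all $d,\kappa,B,g$ there is a constant $b$ with the following property. For every network in $\mathcal C(d,\kappa,B,g,p_0)$, every set of observed variables and every $\epsilon\le1/2$, the algorithm with $t=\lceil(N/\epsilon)^b\rceil$ samples with error $\epsilon$ for typical evidence.*

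The main ingredient is the following inequality, which we prove in Section 5. For a distribution $\mu$ over hypotheses, write $\mathcal E_\mu(f)=\sum_vE_\mu\mathrm{Var}_\mu(f\mid a_{-v})$.

**Theorem 4** *For all $d,\kappa,B,g$ there is a constant $b'$ with the following property. For every network in $\mathcal C(d,\kappa,B,g,p_0)$, every set of observed variables and every $\delta\le1/2$, there is a function $\beta(y)\ge0$ with $E\beta(Y)\le\delta$ such that $\mu=P(A\mid y)$ satisfies*

$$\mathrm{Var}_\mu f\le(N/\delta)^{b'}\,\mathcal E_\mu(f)+\beta(y)$$

*for all functions $f$ with values in $[0,1]$.*

**Proof of Theorem 3:** Let $\mu_k'$ be $\mu_{k-1}$ after the assignment in step 2, if there is one. We first show that $\mu_k'$ is usually a warm start for $\mu_k$. Put $\gamma=\epsilon/(2N)$.

If observation $k$ concerns a discrete variable $A_v$, no continuous evidence has been entered yet, and

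$$\frac{\mu_k'(a)}{\mu_k(a)}=\frac{P(y_k\mid y_{<k})}{P(y_k\mid a_{-v})}.$$

At most $d+1$ discrete CPDs involve $A_v$. By (C3), the denominator varies with $a_{-v}$ by a factor of at most $g^{4(d+1)}$. The numerator is an average of such denominators, so the ratio is at most $g^{4(d+1)}$.

If observation $k$ is continuous, then $P(y_k\mid a,y_{<k})$ is a Gaussian density with some mean $\bar y_k(a)$ and a variance in $[1/\kappa,\kappa]$. Therefore

$$\frac{\mu_k'(a)}{\mu_k(a)}=\frac{P(y_k\mid y_{<k})}{P(y_k\mid a,y_{<k})}\le\kappa\exp\big(\kappa(y_k-\bar y_k(a))^2/2\big).$$

Draw $y$ from the network and $a$ from $\mu_{k-1}$. Then $(a,y_{<k})$ has its prior distribution. Given $a$, the quantity $\bar y_k(a)$ is thus Gaussian, with mean in $[-B,B]$ and variance at most $\kappa$. The same holds for $y_k$ given the true hypothesis. Each exceeds $u=B+\sqrt{2\kappa\log(4/\gamma)}$ in absolute value with probability at most $\gamma/2$.

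Let $H=\max(g^{4(d+1)},\kappa e^{2\kappa u^2})$, which is polynomial in $1/\gamma$. In both cases, $\gamma_k(y)=\mu_k'(\mu_k'/\mu_k>H)$ has expectation at most $\gamma$.

Now let $\mathsf T$ be the transition operator of a Gibbs step for $\mu_k$. It is an average of orthogonal projections in $L^2(\mu_k)$, so its spectrum lies in $[0,1]$. Also $\mathcal E_{\mu_k}(f)=N\langle f,(I-\mathsf T)f\rangle$. Since $x^{2t}(1-x)\le1/(2t)$ on $[0,1]$, every $f$ with values in $[0,1]$ satisfies $\mathcal E_{\mu_k}(\mathsf T^tf)\le N/(2t)$. By Cauchy–Schwarz,

$$|E_{\mu_k'}\mathsf T^tf-E_{\mu_k}f|\le\gamma_k(y)+\sqrt{H\,\mathrm{Var}_{\mu_k}(\mathsf T^tf)}.$$

Apply Theorem 4 to $\mathsf T^tf$, maximize over $f$, and average over $y$:

$$E\|\mu_k'\mathsf T^t-\mu_k\|_{TV}\le\gamma+\sqrt{H\big((N/\delta)^{b'}N/(2t)+\delta\big)}.$$

For $\delta=\gamma^2/(2H)$ and $t\ge(N/\delta)^{b'}NH/\gamma^2$, this is at most $2\gamma$. This value of $t$ is polynomial in $N/\epsilon$. Markov transitions do not increase total variation distance, so the errors of the at most $N$ stages add up to at most $\epsilon$. ∎

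### 4.3 Approximate inference discussion

Given a sampled hypothesis, we can draw the hidden continuous variables from their conditional Gaussian. Averaging independent runs then estimates the posterior probability of any efficiently testable event, discrete or continuous. By Markov's inequality, we obtain absolute error $\epsilon$ with probability $1-\delta$, over the evidence and the algorithm, in time polynomial in $N$, $1/\epsilon$ and $1/\delta$.

Diagnosis is often concerned with particular unlikely scenarios. If the evidence is generated conditional on an event of prior probability $\pi$, the expected error is at most $\epsilon/\pi$. Thus the guarantee extends, at polynomial cost, to every scenario of inverse polynomial probability.

## 5 Analysis for static networks

We now prove Theorem 4. We draw two independent posterior samples and reveal an upper bound on how abnormal each variable is in the two of them. The abnormal variables form small, separated clusters. Given the bounds, the pair satisfies a true Poincaré inequality. Because the revealed information is symmetric in the two samples, this inequality controls the variance of a single sample.

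We use the constants

$$M=(2d\kappa B)^{c_0},\qquad s=\lceil25\kappa^4\log M\rceil,\qquad R=3s,$$

$$\lambda=6R\log(2ed),\qquad q=\tfrac12e^{-3\lambda},\qquad L^2=4B^2+8\kappa\log(2/q).$$

Since $L^2=4B^2+O(\kappa^5\log M\log d)$, a sufficiently large absolute constant $c_0$ gives

$$M\ge12s,\qquad M\ge8(d+2)L^2.\tag{1}$$

We then choose the absolute constant $c$ so that $p_0\le q$.

### 5.1 Clusters of abnormal variables

Suppose that each vertex $v$ of $G$ carries an integer $K_v\ge0$. The *weight* of a set $C$ is $w(C)=\sum_{v\in C}K_v$.

**Lemma 5** *The set $\{v:K_v>0\}$ can be partitioned into clusters with the following properties. Here $\mathrm{dist}$ denotes distance in the graph obtained from $G$ by identifying each cluster to one vertex.*

*(a) Distinct clusters satisfy $\mathrm{dist}(C,C')>R\sqrt{\min(w(C),w(C'))}$.*

*(b) Each cluster $C$ lies in a connected subset of $G$ with at most $3Rw(C)$ vertices.*

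**Proof:** Start from singletons. Whenever (a) fails for $C$ and $C'$, take a shortest path between them and merge all the clusters on it. The process terminates, and then (a) holds.

We maintain, for each cluster of weight $w$, a connected superset of size at most $R(3w-2\sqrt w)$. A singleton is its own superset. Suppose clusters of weights $w_1,\dots,w_k$ are merged, and let $w_{\min}=\min(w(C),w(C'))$. Their supersets become connected after adding at most $R\sqrt{w_{\min}}$ path vertices. The square root is subadditive, and $\sqrt x+\sqrt{x'}-\sqrt{x+x'}\ge(2-\sqrt2)\sqrt x$ for $x\le x'$. Hence

$$\textstyle\sum_i\sqrt{w_i}\ge\sqrt{\sum_iw_i}+\tfrac12\sqrt{w_{\min}},$$

which preserves the size bound. ∎

We fix one such partition for each $K$.

For a full assignment $\omega$, define the *level* $\ell_v(\omega)$ of a discrete variable to be $1[A_v\ne0]$. The level of a continuous variable is the least integer $k\ge0$ with $X_v^2\le(k+1)L^2$. Draw $y$ from the network, and draw $\omega^1,\omega^2$ independently from $P(\cdot\mid y)$. Let $\zeta_v$ be independent variables with $P(\zeta_v=k)=(1-q)q^k$ for $k\ge0$. Define

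$$K_v=\max(\ell_v(\omega^1),\ell_v(\omega^2))+\zeta_v.\tag{2}$$

The purpose of $\zeta$ is to make the set of continuous values consistent with $K$ a box.

**Lemma 6** *For every integer $w^*\ge1$, the probability that some cluster has weight greater than $w^*$ is at most $Ne^{-w^*}$.*

**Proof:** Each $\omega^i$ has the prior distribution. We claim that under the prior

$$P(\ell_v\ge k_v\text{ for all }v)\le q^{\sum_vk_v}\tag{3}$$

for all nonnegative integers $k_v$. Condition on $A=a$, and consider the continuous variables with $k_v\ge1$. As $L\ge2B$, the event requires $|X_v-m_{a,v}|\ge\tau_v$, where $\tau_v=L\sqrt{k_v}/2$. For some choice of signs, it follows that $\sum_v\pm\tau_v(X_v-m_{a,v})\ge|\tau|^2$. For each choice of signs this has probability at most $e^{-|\tau|^2/(2\kappa)}\le(q/2)^{\sum k_v}$. A union bound over signs handles the continuous variables, and (C4) handles the discrete ones. This proves (3).

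For a fixed set $T$, it follows that

$$E\exp\Big(3\lambda\sum_{v\in T}\ell_v\Big)\le\Big(\sum_{k\ge0}(qe^{3\lambda})^k\Big)^{|T|}=2^{|T|}.$$

The same bound holds for $\zeta$. Since $K_v\le\ell_v(\omega^1)+\ell_v(\omega^2)+\zeta_v$, Hölder's inequality gives $Ee^{\lambda w(T)}\le2^{|T|}$. No independence between $\omega^1$ and $\omega^2$ is needed here.

The graph $G$ has at most $N(ed)^k$ connected subsets of size $k$. By Lemma 5(b), a cluster of weight exactly $w$ exists with probability at most

$$\sum_{k\le3Rw}N(2ed)^ke^{-\lambda w}\le2Ne^{-\lambda w/2}.$$

Summing over $w>w^*$ completes the proof. ∎

### 5.2 Integrating out one scale at a time

Fix $K$. Let $z$ consist of two copies of the unobserved continuous variables, and let $\Omega$ be the box on which both copies of each $X_v$ satisfy $X_v^2\le(K_v+1)L^2$. The coordinates of $z$ inherit the pseudometric $\mathrm{dist}$ from their vertices.

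The *core* $P_C$ of a cluster $C$ is the set of coordinates within distance 1 of $C$. No other cluster is that close. By (1), the projection of $\Omega$ onto $P_C$ has squared diameter at most

$$8(d+2)L^2w(C)\le Mw(C).\tag{4}$$

A smooth function has *range* $\rho$ if its mixed second derivative vanishes for every pair of coordinates at distance greater than $\rho$.

We first treat the case with no defects. The following bound is in operator norm, so it does not depend on how quickly balls in $G$ grow.

**Lemma 7** *Let $U$ be a smooth function of range $\rho$ on a compact box, with $\alpha I\preceq\nabla^2U\preceq\kappa I$. Partition the coordinates into $P,Q,O$, and let $F(z_P,z_O)=-\log\int e^{-U}dz_Q$. Then $\alpha I\preceq\nabla^2F\preceq\kappa I$. If $\mathrm{dist}(P,O)>(k+1)\rho$ for an integer $k\ge1$, then*

$$\|\nabla^2_{PO}F\|^2\le(\kappa^4/\alpha^2)(1+\alpha^2/\kappa^2)^{-k}.$$

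**Proof:** The first claim follows from (F1) and (F3). For the second, fix $z_P$ and $z_O$, and work with the conditional distribution of $z_Q$. The derivative of $U$ in any unit direction is $\kappa$-Lipschitz. By (F1), it has variance at most $\kappa^2/\alpha$, even after conditioning on further coordinates.

Take unit vectors $\xi$ and $\eta$ supported on $P$ and $O$, and put $f=\partial_\xi U$. By (F3), $\xi^T\nabla^2F\,\eta=-\mathrm{Cov}(f,\partial_\eta U)$. For $i\ge0$, define

$$Q_i=\{u\in Q:\mathrm{dist}(u,P)>i\rho\},\qquad f_i=E[f\mid z_{Q_i}],\qquad v_i=\mathrm{Var}f_i.$$

Let $i\ge1$, and let $\chi$ be a unit vector supported on $Q_i$. The function $f$ does not depend on $z_{Q_i}$, while $\partial_\chi U$ depends on $z_Q$ only through $z_{Q_{i-1}}$. So (F3) gives

$$\partial_\chi f_i=-\mathrm{Cov}(f_{i-1},\partial_\chi U\mid z_{Q_i}).$$

Hence $|\nabla f_i|^2\le(\kappa^2/\alpha)\mathrm{Var}(f_{i-1}\mid z_{Q_i})$. Applying (F1) to $f_i$, we get $v_i\le(\kappa^2/\alpha^2)(v_{i-1}-v_i)$. Thus $v_k\le(\kappa^2/\alpha)(1+\alpha^2/\kappa^2)^{-k}$.

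Finally, $\partial_\eta U$ depends on $z_Q$ only through $z_{Q_k}$. Therefore $\mathrm{Cov}(f,\partial_\eta U)^2\le v_k\kappa^2/\alpha$. ∎

A heavy cluster may have many light clusters nearby, so we cannot remove all the clusters at once. We remove them in order of weight, and show that the smooth part of the negative log density stays uniformly convex.

**Lemma 8** *Suppose all clusters have weight at most $w^*$, where $w^*\ge1$. Let $U$ be smooth on $\Omega$, of range 1, with $\kappa^{-1}I\preceq\nabla^2U\preceq\kappa I$. For each cluster let $W_C$ be a measurable function of $z_{P_C}$ with $\mathrm{osc}\,W_C\le hw(C)$, where $h\ge\log(12\kappa^4)$. Then the density on $\Omega$ proportional to $\exp(-U-\sum_CW_C)$ has Poincaré constant $e^{8hw^*}$.*

**Proof:** Put $w_0=1$ and $w_j=M^{2^j}$ for $j\ge1$. A cluster has *scale* $j$ if $w_j\le w(C)<w_{j+1}$. Put $s_j=2^js$, $\rho_0=1$ and $\rho_{j+1}=3s_j\rho_j$. Then

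$$\rho_{j+1}=R(3s)^j2^{j(j+1)/2}\le R\sqrt{w_j}.\tag{5}$$

This is an equality for $j=0$. For $j\ge1$ it follows from $j\le2^{j-1}$, $j(j+1)/2\le2^j$ and $12s\le M$.

We construct decreasing sets of coordinates $I_j$, starting from all coordinates, such that:

- $I_j$ contains the cores of all clusters of scale at least $j$;
- the marginal density on $I_j$ is proportional to $\exp(-U_j-\sum_{\text{scale}(C)\ge j}W_C)$;
- $U_j$ is smooth, has range $\rho_j$, and satisfies $\alpha_jI\preceq\nabla^2U_j\preceq\kappa I$, where

$$\alpha_j=\frac1\kappa-4\kappa^6\sum_{i<j}M^{-2^{i+1}}\ge\frac1{2\kappa}.$$

The last inequality holds because $M\ge12s$ implies $M^2\ge16\kappa^7$. We start with $U_0=U$.

*Removing scale $j$.* Let $r=(s_j+2)\rho_j$. For each cluster $C$ of scale $j$, define its *block* $Z_C=\{u\in I_j:\mathrm{dist}(u,C)\le r\}$. Let $O=I_{j+1}$ be what remains of $I_j$ after removing these blocks. Define the *rim* $S_C=\{u\in O:\mathrm{dist}(u,C)\le r+\rho_j\}$.

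By (5) and Lemma 5(a), every other cluster of scale at least $j$ is at distance greater than $\rho_{j+1}\ge2(r+\rho_j)$ from $C$. Thus the sets $Z_C\cup S_C$ are disjoint, and the cores of higher scale lie in $O$. The gradient of $U_j$ with respect to $z_{Z_C}$ depends only on the coordinates in $Z_C\cup S_C$. Integrating these gradients from a fixed base point gives a decomposition

$$U_j=U^O(z_O)+\sum_CU^C(z_{Z_C},z_{S_C}),$$

where $U^O$ has range $\rho_j$. Consequently the blocks are independent given $z_O$. Integrating them out, together with their factors $e^{-W_C}$, leaves a function $U_{j+1}$ equal to $U^O$ plus one smooth function of each rim. Each rim has diameter at most $\rho_{j+1}$, so $U_{j+1}$ has the required range.

*Convexity.* We perform the integration in two steps. Let $P$ be the union of the cores of scale $j$, and let $Q$ be the rest of the blocks. Integrating $e^{-U_j}$ over $z_Q$ gives $e^{-F}$, where

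$$F=U^O(z_O)+\sum_CF_C(z_{P_C},z_{S_C}).$$

We have $\mathrm{dist}(P,O)>r-1\ge(s_j+1)\rho_j$, and $\log(1+\alpha_j^2/\kappa^2)\ge1/(5\kappa^4)$. Lemma 7 gives

$$\|\nabla^2_{PO}F\|^2\le\theta^2,\qquad\text{where }\theta^2=4\kappa^6M^{-5\cdot2^j}.$$

Now integrate over $z_P$, including the factors $e^{-W_C}$. By (F3),

$$\nabla^2U_{j+1}=E[\nabla^2_{OO}F\mid z_O]-\mathrm{Cov}(\nabla_OF\mid z_O).$$

The first term lies between $\alpha_jI$ and $\kappa I$. For the second, let $\eta$ be a unit vector supported on $O$. Given $z_O$, the derivative $\partial_\eta F$ is a constant plus a sum of independent terms, one for each core. The term for $C$ is $\theta|\eta_{S_C}|$-Lipschitz in $z_{P_C}$. By (4), its variance is at most $\theta^2|\eta_{S_C}|^2Mw_{j+1}$, whatever $W_C$ may be. The rims are disjoint, so

$$\mathrm{Var}(\partial_\eta F\mid z_O)\le\theta^2M^{1+2^{j+1}}\le4\kappa^6M^{-2^{j+1}}.$$

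This proves $\alpha_{j+1}I\preceq\nabla^2U_{j+1}\preceq\kappa I$ and completes the induction.

*The Poincaré constant.* We combine the scales by the two-scale argument of [16]. Let $\Phi_j\ge1$ denote a Poincaré constant for the marginal on $I_j$, and put $\hat w_j=\min(w_{j+1},w^*)$. By (F1) and (F2), the joint distribution of the blocks of scale $j$ given $z_O$ has Poincaré constant $\Lambda=2\kappa e^{h\hat w_j}$.

For a smooth function $f$ of $z_{I_j}$, let $\bar f=E[f\mid z_O]$. In (F3), bound the covariance by Cauchy–Schwarz and apply the conditional Poincaré inequality to both factors. This gives

$$|\nabla\bar f|^2\le(1+\Lambda^2\kappa^2)\,E[|\nabla f|^2\mid z_O].$$

Therefore

$$\mathrm{Var}f=E\,\mathrm{Var}(f\mid z_O)+\mathrm{Var}\bar f\le(\Lambda+2\Lambda^2\kappa^2\Phi_{j+1})\,E|\nabla f|^2,$$

and we may take $\Phi_j=12\kappa^4e^{2h\hat w_j}\Phi_{j+1}$.

Let $J$ be the largest index with $w_J\le w^*$. No clusters remain after scale $J$, so we may take $\Phi_{J+1}=2\kappa$. Also $J+1\le w^*$ and $\sum_{j\le J}\hat w_j\le2w_J+w^*\le3w^*$. Hence

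$$\Phi_0\le2\kappa(12\kappa^4)^{w^*}e^{6hw^*}\le e^{8hw^*}.\qquad∎$$

The convexity step uses only the diameters of the cores, and not the sizes of the $W_C$. This is why $p_0$ is polynomially, rather than exponentially, small in $B$.

### 5.3 From two samples to one

**Proof of Theorem 4:** Let $w^*=\lceil\log(N/\delta)\rceil$. Call $K$ *good* if all its clusters have weight at most $w^*$, and put $\beta(y)=P(K\text{ is not good}\mid y)$. By Lemma 6, $E\beta(Y)\le\delta$.

Fix $y$ and a good $K$ of positive probability. Let $\nu$ be the distribution of $(\omega^1,\omega^2)$ given $y$ and $K$, and write $\omega^i=(a^i,x^i)$, including the observed values. By (2), the likelihood of $K$ is proportional to

$$\prod_vq^{-\max_i\ell_v(\omega^i)}\,1[\max_i\ell_v(\omega^i)\le K_v].$$

Thus the unobserved continuous values $z$ range over $\Omega$, and the observed ones obey the same bounds. Discrete variables with $K_v=0$ are nominal in both samples. Call the two copies of an unobserved discrete variable *free* if $K_v>0$.

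*The form of $\nu$.* Let $\pi_v$ be the CPD of $A_v$ when its parents are nominal. Write each CPD in the network as its version with nominal discrete parents, multiplied by a ratio. This gives

$$\nu\ \propto\ e^{-U(z)}\prod_{(v,i)\text{ free}}\pi_v(a_v^i)\prod_Ce^{-V_C},\qquad U(z)=\frac12\sum_{i=1}^2(x^i-m_0)^T\Sigma_0^{-1}(x^i-m_0).$$

Here $e^{-V_C}$ collects the ratios, in both samples, of all CPDs having a discrete parent in $C$, together with the factors $q^{-\max_i\ell_v(\omega^i)}$ for $v\in C$. The variables of a CPD form a clique in $G$, and different clusters are not adjacent. So no ratio is used twice, and $V_C$ depends only on $z_{P_C}$ and the free variables in $C$. The function $U$ has range 1 and Hessian between $\kappa^{-1}I$ and $\kappa I$.

We claim that $\mathrm{osc}\,V_C\le hw(C)$ for a constant $h=h(d,\kappa,B,g)$. At most $dw(C)$ CPDs contribute from each sample. The discrete ratios lie in $[1/g,g]$, and the powers of $q$ contribute at most $w(C)\log(1/q)$.

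For a continuous CPD under any hypothesis $a$, the noise variance lies in $[1/\kappa,\kappa]$. Its standardized residual is $\psi^T(x-m_a)$, for a vector $\psi$ supported on the variables of that CPD. The matrices $\psi\psi^T$ sum to $\Sigma_a^{-1}$, so $|\psi|^2\le\kappa$. The squared residual is therefore at most $4\kappa L^2\sum_u(K_u+1)$, summed over the variables of the CPD. A CPD has at most $d+1$ variables, and a variable occurs in at most $d+1$ CPDs. The sums $\sum_u(K_u+1)$ thus total at most $(d+1)^2w(C)$. This proves the claim, and we may assume $h\ge\log(12\kappa^4)$.

*A variance bound under $\nu$.* Let $D$ be any function of $(a^1,a^2)$. Given $z$, the free variables of different clusters are independent. Within a cluster, their distribution is a product distribution reweighted by $e^{-V_C}$. By (F2),

$$E_\nu\mathrm{Var}(D\mid z)\le e^{hw^*}\sum_{(v,i)\text{ free}}E_\nu\mathrm{Var}(D\mid\text{everything except }a_v^i).\tag{6}$$

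Summing out the free variables replaces each $V_C$ by a function $W_C(z_{P_C})$ of no greater oscillation. So Lemma 8 applies to the marginal distribution of $z$.

The level factors of the continuous variables cancel from the distribution of $(a^1,a^2)$ given $z$. Thus $\bar D(z)=E_\nu[D\mid z]$ is smooth. Its gradient is minus the conditional covariance of $D$ with the unobserved coordinates of $(\Sigma_{a^i}^{-1}(x^i-m_{a^i}))_{i=1,2}$. This vector has squared length at most $8\kappa^2L^2N(w^*+1)$. Lemma 8 now gives

$$\mathrm{Var}_\nu\bar D\le e^{8hw^*}\cdot8\kappa^2L^2N(w^*+1)\cdot E_\nu\mathrm{Var}(D\mid z).$$

Together with (6), and the choice of $w^*$, this yields a constant $b'=b'(d,\kappa,B,g)$ such that

$$\mathrm{Var}_\nu D\le(N/\delta)^{b'}\sum_{(v,i)\text{ free}}E_\nu\mathrm{Var}(D\mid\text{everything except }a_v^i).\tag{7}$$

*Symmetry.* Take $D=f(a^1)-f(a^2)$. Exchanging the samples does not change $K$, so it preserves $\nu$. Hence $E_\nu D=0$, and the left side of (7) equals $E_\nu D^2$.

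Keep $y$ fixed and average over $K$. Values of $K$ that are not good contribute at most $\beta(y)$ to $E[D^2\mid y]$. Conditioning on less information can only increase an expected conditional variance. So, after averaging, the term $(v,i)$ of (7) is at most $E_\mu\mathrm{Var}_\mu(f\mid a_{-v})$. The two samples are independent given $y$, and we conclude that

$$2\,\mathrm{Var}_\mu f=E[D^2\mid y]\le2(N/\delta)^{b'}\mathcal E_\mu(f)+\beta(y).\qquad∎$$

## 6 Application to Dynamic Systems

Consider a Switching Kalman Filter with many components, each having its own discrete mode and interacting with boundedly many others. Unrolling it gives a CLG of bounded degree. Suppose that the gains and intercepts are bounded, and that the noise variances are bounded above and away from zero. Suppose also that the dynamics are stable, in the sense that the absolute row and column sums of every product of $k$ transition matrices decay geometrically in $k$, at a fixed rate. Then the linear map from intercepts and noises to continuous variables has bounded absolute row and column sums, and so does its inverse. Thus (C2) holds independently of the dimension and the horizon.

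Faults in such systems persist from one step to the next, which violates (C4). We can restore this condition by grouping time steps.

**Corollary 9** *For all $d,\kappa,B$ and $\tau\ge1$ there is a $p_1>0$ such that the following holds for every fixed $g$. Suppose a network satisfies (C1)–(C3), and its discrete variables form independent Markov chains. Suppose each chain starts faulty with probability at most $p_1$, leaves the nominal state with probability at most $p_1$ per step, and returns to it from any fault with probability at least $1/\tau$ per step. Then, for typical continuous evidence, the posterior can be sampled with error $\epsilon$ in time polynomial in the size of the network and $1/\epsilon$.*

**Proof:** Cut each chain into segments of length $k$, with a possibly shorter last segment, and merge each segment into one discrete variable. The new network has degree at most $dk$, and still satisfies (C2) and (C3).

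Mark a segment if a failure begins in it, or if it has length $k$ and is faulty throughout. Given the earlier segments, this has probability at most $q'=kp_1+(1-1/\tau)^{k-1}$. If a segment is not entirely nominal, then it or its predecessor is marked. For a set $S$ of such segments, there are at most $2^{|S|}$ ways to choose these marks, and each choice involves at least $|S|/2$ distinct segments. So (C4) holds with rate $2\sqrt{q'}$.

As $k$ grows, $p_0(dk,\kappa,B)=\exp(-O(\log^2k))$, while $(1-1/\tau)^{k-1}$ decays exponentially. We can therefore choose $k$, and then $p_1$, so that $2\sqrt{q'}\le p_0(dk,\kappa,B)$. Theorem 3 applies to the merged network. ∎

Sampling whole trajectories solves smoothing, and applying the corollary to each prefix of the observations solves filtering. The cost is polynomial in both the horizon and the number of components. By comparison, keeping even one Gaussian for each joint mode takes space exponential in the number of components, which is the difficulty that motivated the decomposition method of [17].

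## 7 Discussion and conclusions

We have shown that a small constant fault rate makes inference tractable for typical evidence in well-conditioned CLGs of bounded degree. No bound on treewidth or on the total number of faults is needed. For the degree and conditioning in Theorem 2, and under its cryptographic assumption, the largest tractable fault rate is $B^{-\Theta(1)}$. This supports the view of Lerner and Parr that rare faults are the source of tractability in diagnosis. In large systems the reason is that the faults in a posterior sample are well separated, even though there are exponentially many plausible hypotheses.

The result concerns complexity, and our constants are far from practical. The threshold $p_0$ is very small, and the exponent of the running time depends on $d,\kappa,B$ and $g$. There is thus no conflict with the poor performance of Gibbs sampling reported in [2]. The analysis also excludes permanent faults over an unbounded horizon, and ill-conditioned systems such as the Subset Sum chains of [2].

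Two questions remain. The first is whether moves that update several faults together can make the exponent of the running time independent of $B$. The second is to find the exact power of $B$ at which diagnosis becomes hard.
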